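\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\diag}{\operatorname{diag}}
\title{\bf Sharp Bounds on the Dimension of Linear Filters for Stochastic Linear Quadratic Stackelberg Games with Correlated Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Shi, Wang and Xiong represent the equilibrium of a stochastic linear quadratic Stackelberg game by a finite-dimensional linear filter when the players' observations have canonical correlations $0$ and $1$. We allow arbitrary correlations and ask how large a linear filter the leader needs in order to come within $\eps$ of the optimal cost. Let $\mathbf d(\eps)$ be the least degree of a monic polynomial bounded by $\eps$ on all products of the correlations. Dimension $O(\mathbf d(\eps))$ suffices for every game with continuous deterministic coefficients, nonnegative state weights and positive control weights. If some correlation lies in $(0,1)$, the same order is necessary for almost every scalar game with constant coefficients, control independent diffusion and nonzero initial state, and for an explicit principal-agent model. Under a Diophantine condition, satisfied by algebraic correlations and by almost all correlations, this order is $(\log(1/\eps))^{r/(r+1)}$, where $r$ is the multiplicative rank of the nonzero correlations. Without that condition the exponent need not exist.

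\section{Introduction}

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean norms and inner products, $\top$ for transposition, and $\|u\|^2=\E\int_0^1|u(t)|^2dt$ for a process $u$. The unsubscripted letters $c,C$ are positive constants which may change from line to line. They may depend on the game and on the information structure, but not on $m$ or $\eps$. A constant used in an index is an integer. The relation $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Motivation}

The question of this paper already arises in the following model.

{\it Example 1.1:} (Sharing a liability) A principal observes an $\ell$-dimensional Brownian motion $\beta^2$. An agent observes a proxy $\beta^1$, whose $a$-th component has correlation $\rho_a$ with $\beta^2_a$ and is independent of the other components of $\beta^2$. They make adjustments at rates $u_2$ and $u_1$, respectively, to a liability $x$:
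\begin{equation}\label{ex-state}
dx=(u_1+u_2)dt+dY,\qquad dY=Y\sum_{a=1}^\ell d\beta^2_a,\qquad x(0)=Y(0)=1.
\end{equation}
The principal commits to a strategy and the agent responds. The costs of the agent and of the principal are
\begin{equation}\label{ex-cost}
J_1=\E\int_0^1(x^2+u_1^2)dt,\qquad J_2=\E\Big[\int_0^1(x^2+u_2^2)dt+x(1)^2\Big].
\end{equation}

If every $\rho_a$ is $0$ or $1$, the information is overlapping in the sense of Shi, Wang and Xiong \cite{SWX}. The two conditional expectations then commute, so a player needs only an estimate of the state and an estimate of the other player's estimate. For intermediate correlations the iterated estimates do not terminate. We shall see that the size of a good linear strategy then depends on the arithmetic of the correlations. To lose at most $\eps$, the principal needs a linear filter whose dimension has order $(\log(1/\eps))^{1/2}$ if $\rho=(\frac12,\frac14)$, and order $(\log(1/\eps))^{2/3}$ if $\rho=(\frac12,\frac13)$.

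\subsection{Problem formulation}

Let $W$ be a standard $d$-dimensional Brownian motion on the time interval $[0,1]$, and put $dW_0=dt$. The $\R^n$-valued state and the two costs are
\begin{gather}
dx=\sum_{j=0}^d\big(A_jx+B_ju_1+C_ju_2\big)dW_j,\qquad x(0)=x_0,\label{state}\\
J_i(u_1,u_2)=\E\Big[\int_0^1\big(\langle Q_ix,x\rangle+\langle N_iu_i,u_i\rangle\big)dt+\langle G_ix(1),x(1)\rangle\Big],\quad i=1,2.\label{cost}
\end{gather}
The following assumption is in force throughout.

\medskip
\noindent{\bf (A)}\quad{\it The coefficients are deterministic and continuous in $t$. The weights are symmetric, with $Q_i\ge0$, $G_i\ge0$ and $N_i>0$.}
\medskip

Player $i$ observes $\beta^i_a=\langle e^i_a,W\rangle$, $a=1,\dots,\ell$, where $e^i_1,\dots,e^i_\ell\in\R^d$ are orthonormal. By the singular value decomposition we may rotate each observation so that
\[
\langle e^1_a,e^2_b\rangle=\rho_a\delta_{ab},\qquad 0\le\rho_a\le1.
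\]
The $\rho_a$ are the {\it canonical correlations}. In \cite{SWX}, $\beta^1=(W_1,W_3)$ and $\beta^2=(W_2,W_3)$, so $\rho=(0,1)$.

Let $\cG^i_t$ be the augmented filtration of $\beta^i$, and let $\mathcal U_i$ be the space of $\cG^i_t$-progressive controls with $\|u_i\|<\infty$. The follower (player 1) answers $u_2$ with the minimizer $u_1[u_2]\in\mathcal U_1$ of $J_1(\cdot,u_2)$. The leader minimizes $\mathcal J(u_2)=J_2(u_1[u_2],u_2)$ over $\mathcal U_2$. We denote the leader's optimal control by $u_2^*$.

A {\it linear filter of dimension $m$} is a system
\begin{equation}\label{filter}
d\xi=\Gamma_0(t)\xi\,dt+\sum_{a=1}^\ell\Gamma_a(t)\xi\,d\beta^2_a,\qquad \xi(0)\in\R^m,\qquad u_2=H(t)\xi,
\end{equation}
with bounded measurable deterministic coefficients. No common bound on the coefficients is imposed, and affine terms can be included by adding one dimension. The leader's state estimate feedback in \cite{SWX} has this form with $m=4n$. We study
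\[
\Delta_m=\inf\big\{\mathcal J(u_2)-\mathcal J(u_2^*):\ u_2\text{ as in \eqref{filter}}\big\},\qquad
\mathbf m(\eps)=\min\{m\ge1:\Delta_m\le\eps\}.
\]

For a word $w=a_1\cdots a_k$ in the letters $1,\dots,\ell$, put $|w|=k$ and $\rho_w=\rho_{a_1}\cdots\rho_{a_k}$, with $\rho_\emptyset=1$. Let $S\subset[0,1]$ be the closure of the set of all $\rho_w$. Define its Chebyshev numbers and their inverse function by
\[
\tau_m=\min_{q\text{ monic},\ \deg q=m}\ \max_{z\in S}|q(z)|,\qquad \mathbf d(\eps)=\min\{m\ge1:\tau_m\le\eps\}.
\]
Finally, let $r$ be the rank of the multiplicative group generated by the nonzero $\rho_a$. Thus $r=0$ exactly when every $\rho_a$ is $0$ or $1$. For $r\ge1$ we shall sometimes use the following condition.

\medskip
\noindent{\bf (D)}\quad{\it After relabelling, $\rho_1,\dots,\rho_r\in(0,1)$ and $|\rho_1^{k_1}\cdots\rho_r^{k_r}-1|\ge e^{-C|k|}$ for all $k\in\mathbb Z^r\setminus\{0\}$.}
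\medskip

It is automatic for $r=1$. It holds for algebraic correlations by Liouville's inequality \cite[Chapter 3]{Wal}. It holds with $r=\ell$ for almost every $\rho\in(0,1)^\ell$ by the Borel--Cantelli lemma.

\subsection{Literature review and the contribution of this paper}

Yong \cite{Yong} obtained feedback representations of open-loop equilibria in stochastic linear quadratic (LQ) Stackelberg games by enlarging the state. Shi, Wang and Xiong \cite{SWX} carried this over to overlapping information. Their general result is conditional on the solvability of a Riccati system, and they treat the scalar case with control independent diffusion separately. Kang and Shi \cite{KS} considered three levels, and Si and Shi \cite{SS} considered two leaders and two followers. In these models the players observe subsets of a family of independent Brownian motions, so the conditional expectations commute.

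It has long been known that other information structures can produce an infinite regress of estimates; see Willman \cite{Wil} and Townsend \cite{Tow}. Makarov and Rytchkov \cite{MR} exhibited asset pricing equilibria with infinite-dimensional state. Huo and Takayama \cite{HT} proved a finite-state representation for exogenous ARMA signals and showed that it can fail for endogenous ones. These results are qualitative. The closest quantitative work we know is that of Guan, Shames and Summers \cite{GSS1,GSS2}, on discrete-time zero-sum games with noisy measurements of the state. They observe numerically that the Hankel singular values of higher-order beliefs decay quickly. They also bound low-rank approximation errors from above, in terms of the eigenvalues of each best response iterate. Their model differs from ours. We know of no earlier matching bounds on the dimension as a function of the accuracy in either model.

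Under (A), we prove the following.

(i) For every game and all correlations, $\mathbf m(\eps)\le4n\,\mathbf d(\eps)$ for small $\eps$ (Theorem \ref{upper}). Both controls may enter the diffusion.

(ii) If $r\ge1$, then $\mathbf m(\eps)\asymp\mathbf d(\eps)$ for almost every scalar game with constant coefficients, control independent diffusion and $x_0\ne0$ (Theorem \ref{lower}). Even in this class, therefore, the finite-dimensional linear feedback of \cite{SWX} does not extend to any correlation in $(0,1)$.

(iii) If $r\ge1$ and (D) holds, the common order is $(\log(1/\eps))^{r/(r+1)}$.

(iv) Conclusions (ii) and (iii) also hold for Example 1.1. For $\ell\ge2$ and a residual set of correlations, its exponent oscillates between $1/2$ and $\ell/(\ell+1)$ (Theorem \ref{example}).

Several tools are classical. The operator $Z$ below is a second quantization \cite[Chapter 4]{Jan}. Lemma \ref{hessian} uses Brezzi's saddle point argument \cite{Bre}. Deducing Riccati solvability from bounds on a Hessian follows the approach of \cite{SLY,Sun}. Approximation by spans of reproducing kernels comes from the theory of widths \cite{FM}. The lower bound starts from the Hankel rank principle of realization theory.

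Section 2 describes the equilibrium and constructs the filters. Section 3 proves the lower bound, Section 4 returns to Example 1.1, and Section 5 discusses the limits of the results.

\section{Main results for general coefficients}

We regard the controls of both players as functionals of a single $\ell$-dimensional Brownian motion $\beta$, with filtration $\cG_t$. Put $d\beta_0=dt$ and $\rho_0=1$. The space $L^2(\cG_1)$ is the orthogonal sum, over words $w=a_1\cdots a_k$, of the spaces of iterated integrals
\[
\int_{0<s_1<\dots<s_k<1}h(s)\,d\beta_{a_1}(s_1)\cdots d\beta_{a_k}(s_k).
\]
Let $Z$ be multiplication by $\rho_w$ on the summand indexed by $w$. It is self-adjoint and has spectrum $S$. For a bounded matrix function $f$, the operator $f(Z)$ multiplies the $w$-component of a random vector by $f(\rho_w)$. It preserves adaptedness.

\begin{lemma}\label{Z}
For $F\in L^2(\cG_t)$ we have $\E[F(\beta^2)|\cG^1_t]=(ZF)(\beta^1)$, and likewise with the players exchanged. For adapted square integrable $g$,
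\begin{equation}\label{commute}
f(Z)\int_0^tg\,d\beta_a=\int_0^tf(\rho_aZ)g\,d\beta_a,\qquad a=0,\dots,\ell.
\end{equation}
\end{lemma}

\begin{proof}
Split $W$ into $\beta^i$ and an independent complement. The usual filtering identities \cite[Lemma 5.4]{Xiong} give, for $g$ adapted to $W$ and $j\ge1$,
\begin{equation}\label{filtering}
\E\Big[\int_0^tg\,dW_j\Big|\cG^i_t\Big]=\sum_{a=1}^\ell(e^i_a)_j\int_0^t\E[g(s)|\cG^i_s]\,d\beta^i_a(s).
\end{equation}
The first claim follows for iterated integrals by induction on $|w|$, and then by density. For \eqref{commute}, note that integration against $d\beta_a$, $a\ge1$, appends the letter $a$, while integration in time keeps the word.
\end{proof}

\subsection{The equilibrium}

Let $\hat x(t)=\E[x(t)|\cG^1_t]$ and $\check x(t)=\E[x(t)|\cG^2_t]$, both viewed as functionals of $\beta$. Put $\hat A_0=A_0$ and $\hat A_a=\sum_{j\ge1}(e^1_a)_jA_j$. Define $\hat B_a,\hat C_a$ similarly, and define $\check A_a,\check B_a,\check C_a$ using $e^2_a$. By \eqref{filtering} and Lemma \ref{Z},
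\begin{equation}\label{reduced}
d\hat x=\sum_{a=0}^\ell(\hat A_a\hat x+\hat B_au_1+\hat C_aZu_2)d\beta_a,\qquad
d\check x=\sum_{a=0}^\ell(\check A_a\check x+\check B_aZu_1+\check C_au_2)d\beta_a.
\end{equation}
To express the costs through these estimates, let $L_i\ge0$ solve
\[
\dot L_i+L_iA_0+A_0^\top L_i+\sum_{j\ge1}A_j^\top L_iA_j+Q_i=0,\qquad L_i(1)=G_i.
\]
With $u=(u_1,u_2)$ and $\bar B_j=(B_j\ \ C_j)$, define $M_{i1},M_{i2}$ and the symmetric matrix $R_i$ by
\[
\binom{M_{i1}}{M_{i2}}=\bar B_0^\top L_i+\sum_{j\ge1}\bar B_j^\top L_iA_j,\qquad
\langle R_iu,u\rangle=\sum_{j\ge1}\langle L_i\bar B_ju,\bar B_ju\rangle+\langle N_iu_i,u_i\rangle.
\]
Let $R_i(z)$ be $R_i$ with its two off-diagonal blocks multiplied by $z$. It\^o's formula for $\langle L_ix,x\rangle$, followed by conditioning, gives
\begin{equation}\label{redcost}
J_i=\langle L_i(0)x_0,x_0\rangle+\E\int_0^1\Big(2\langle M_{i1}\hat x,u_1\rangle+2\langle M_{i2}\check x,u_2\rangle+\langle R_i(Z)u,u\rangle\Big)dt.
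\end{equation}

We attach a multiplier $v\in\mathcal U_1$ to the follower's optimality condition and set
\[
\mathcal L(U)=J_2(u)+\partial_{u_1}J_1(u)[v],\qquad U=(u_1,u_2,v).
\]
Let $(\hat p,\check p)$ solve \eqref{reduced} with control $(v,0)$ and initial value $0$. Then $X=(\hat x,\check x,\hat p,\check p)\in\R^{4n}$ starts from $X_0=(x_0,x_0,0,0)$. Dropping an additive constant from $\mathcal L$, we have
\begin{equation}\label{system}
dX=\sum_{a=0}^\ell\big(\cA_aX+\cB_a(Z)U\big)d\beta_a,\qquad
\mathcal L=\E\int_0^1\langle2\mathcal MX+\cR(Z)U,U\rangle dt.
\end{equation}
The matrices are read off from \eqref{reduced} and \eqref{redcost}. Both $\cB_a(z)$ and $\cR(z)=\cR(z)^\top$ are affine in $z$.

For $t\in[0,1)$, $z\in[-1,1]$ and $y\in\R^{4n}$, consider \eqref{system} on $[t,1]$ with $X(t)=y$ and with $Z$ replaced by $zZ$. The resulting functional has the form
\[
\mathcal L_{t,z}(y;U)=\langle\cH_{t,z}U,U\rangle+2\langle f_{t,z}y,U\rangle,
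\]
where $\cH_{t,z}$ is self-adjoint, and $\cH_{t,z}$ and $f_{t,z}$ are uniformly bounded.

\begin{lemma}\label{hessian}
The operators $\cH_{t,z}$ and the matrices $\cR(t,z)$ have uniformly bounded inverses. The equilibrium exists, is unique, and is the $u$-part of the stationary point of $\mathcal L$. Moreover,
\begin{equation}\label{quadratic}
\mathcal J(u_2)-\mathcal J(u_2^*)\asymp\|u_2-u_2^*\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\langle H^iu,u\rangle$, with $H^i$ self-adjoint, be the integral in \eqref{redcost} over $[t,1]$, with zero initial state and $zZ$ in place of $Z$. For $z=1$ it is the original cost for $x_0=0$ and controls vanishing before $t$, so it is at least $c\|u_i\|^2$. For general $z$ the off-diagonal blocks of $H^i$ are multiplied by $z$. The form is thus a convex combination of the values of the form for $z=1$ at $(u_1,\pm u_2)$, and the same bound holds.

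Let $\Sigma=(H^1_{11}\ \ H^1_{12})$. Then $\cH_{t,z}(u,v)=(H^2u+\Sigma^*v,\Sigma u)$. As $H^1_{11}\ge c$, we have $\|u_1\|\le C\|u_2\|$ on $\ker\Sigma$, so $H^2$ is coercive there. To solve $\cH_{t,z}(u,v)=(g,h)$, write $u=((H^1_{11})^{-1}h,0)+u'$ with $u'\in\ker\Sigma$. The requirement $g-H^2u\perp\ker\Sigma$ determines $u'$. The equation $\Sigma^*v=g-H^2u$ then determines $v$, since $\Sigma^*$ is bounded below and has range $(\ker\Sigma)^\perp$. All bounds are uniform. The same argument with $R_i(z)$ in place of $H^i$ applies to $\cR$.

Now take $t=0$ and $z=1$. The follower's optimality condition defines a translate of $\ker\Sigma$, on which $J_2$ is strongly convex. This gives the remaining claims.
\end{proof}

Consider the following Riccati equation for symmetric matrices $P(t,z)$, $z\in[-1,1]$, in which $P_a(t,z)=P(t,\rho_az)$:
\begin{equation}\label{riccati}
\left\{\begin{aligned}
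&\dot P+P\cA_0+\cA_0^\top P+\sum_{a\ge1}\cA_a^\top P_a\cA_a-\Xi^\top\Lambda^{-1}\Xi=0,\qquad P(1,z)=0,\\
&\Lambda=\cR+\sum_{a\ge1}\cB_a^\top P_a\cB_a,\qquad \Xi=\mathcal M+\cB_0^\top P+\sum_{a\ge1}\cB_a^\top P_a\cA_a.
\end{aligned}\right.
\end{equation}
This is an ordinary differential equation in the Banach space of continuous matrix functions on $[-1,1]$. Since $\Lambda(1,z)=\cR(1,z)$ is invertible, it has a unique maximal solution with $\Lambda$ invertible. Put $K=-\Lambda^{-1}\Xi$. For $t<1$ in the interval of existence, apply \eqref{commute} and It\^o's formula to $\langle P(s,zZ)X,X\rangle$. We obtain
\begin{equation}\label{square}
\mathcal L_{t,z}(y;U)=\langle P(t,z)y,y\rangle+\E\int_t^1\langle\Lambda(U-KX),U-KX\rangle ds,
\end{equation}
where $\Lambda$ and $K$ are evaluated at $(s,zZ)$. We proceed in three steps.

\medskip
{\bf Step 1.}\quad By \eqref{square}, the feedback $U=KX$ is stationary and has value $\langle P(t,z)y,y\rangle$. The stationary value also equals $-\langle\cH_{t,z}^{-1}f_{t,z}y,f_{t,z}y\rangle$. Hence $|P|\le C$.

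\medskip
{\bf Step 2.}\quad Fix $t,z$ and a deterministic vector $\omega$. Let $U^h=KX+h^{-1/2}\omega\mathbf 1_{[t,t+h]}$, with $X(t)=0$. For any control $U'$ with state $X'$, $X'(t)=0$, polarization of \eqref{square} gives
\[
\langle\cH_{t,z}U^h,U'\rangle=h^{-1/2}\,\E\int_t^{t+h}\langle\Lambda(s,z)\omega,U'-KX'\rangle ds.
\]
The second moments of $X$ and of $X'/\|U'\|$ are bounded uniformly in $s$, $h$ and $U'$. So the norms of $KX$ and $KX'$ on $[t,t+h]$ are $O(\sqrt h)$ and $O(\sqrt h)\|U'\|$. It follows that
\[
|\omega|\le\liminf_{h\to0}\|U^h\|,\qquad \limsup_{h\to0}\|\cH_{t,z}U^h\|\le|\Lambda(t,z)\omega|.
\]
Lemma \ref{hessian} yields $|\Lambda^{-1}|\le C$, uniformly in $t$ and $z$. Thus $\dot P$ is bounded, $P$ has a limit at the left end of its interval, and $\Lambda$ is invertible there. The solution therefore exists on $[0,1]$.

\medskip
{\bf Step 3.}\quad Replace $z$ by $\lambda z$ in $\cB_a$ and $\cR$, with $\lambda\in\mathbb C$, and allow complex matrices. Where $\Lambda$ is invertible, the resulting equation is holomorphic in $(P,\lambda)$. For $\lambda\in[-1,1]$ it has the global solution $P(t,\lambda\,\cdot)$. By holomorphic dependence on parameters, the solution exists on $[0,1]$ and is holomorphic in $\lambda$ near $[-1,1]$. Evaluation at $z=1$ extends $K(t,\lambda)$ holomorphically. If the coefficients of the game are constant, they can be included among the parameters, because $L_i$ is entire in them.

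\medskip
Let $K_2$ be the block row of $K$ corresponding to $u_2$, and put $F_a=\cA_a+\cB_aK$. The three steps establish the following representation.

\begin{theorem}\label{feedback}
Under {\rm(A)}, the leader's optimal control is given by
\begin{equation}\label{closed}
u_2^*=K_2(t,Z)X,\qquad dX=\sum_{a=0}^\ell F_a(t,Z)X\,d\beta_a,\qquad X(0)=X_0.
\end{equation}
The functions $K_2$ and $F_a$ are jointly continuous, and holomorphic in $z$ on a complex neighborhood of $[-1,1]$ independent of $t$. For constant coefficients they are jointly holomorphic in $z$ and the coefficients.
\end{theorem}

\subsection{Filters of small dimension}

Moving each zero of a polynomial to the nearest point of $[0,1]$ does not increase its modulus on $S$. So $\tau_m$ is attained by a polynomial with all its zeros in $[0,1]$. We also have
\begin{equation}\label{submult}
\tau_{m+k}\le\tau_m\tau_k,\qquad\tau_1\le\tfrac12.
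\end{equation}

\begin{lemma}\label{cheb}
If $r\ge1$, then $e^{-Cm^2}\le\tau_m\le e^{-cm^{1+1/r}}$. If also {\rm(D)} holds, then $\tau_m\ge e^{-Cm^{1+1/r}}$.
\end{lemma}

\begin{proof}
For $L\ge1$, a point of $S\cap[e^{-L},1]$ is a product of $O(L)$ correlations. Its coordinates in a basis of the group they generate are $O(L)$, so there are $O(L^r)$ such points. For large $m$ choose $L=cm^{1/r}$ so that there are at most $m/2$ of them. Place a zero at each, and place the remaining zeros at $0$. This gives $\tau_m\le e^{-Lm/2}$. Small $m$ are covered by \eqref{submult}.

Suppose $z_0,\dots,z_m\in S$ have mutual distances at least $\delta$. For monic $q$ of degree $m$, the identity $1=\sum_iq(z_i)/\prod_{j\ne i}(z_i-z_j)$ shows that $\tau_m\ge\delta^m/(m+1)$. The first $m+1$ powers of one $\rho_a\in(0,1)$ allow $\delta=e^{-Cm}$. Under (D), the points $\rho_1^{k_1}\cdots\rho_r^{k_r}$ with $0\le k_a\le m^{1/r}$ allow $\delta=e^{-Cm^{1/r}}$.
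\end{proof}

We now rewrite \eqref{closed} as a linear filter in a Hilbert space and project it. Choose $\delta>0$ so that Theorem \ref{feedback} applies on the closure of
\[
\mathcal O=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<2\delta\}.
\]
Let $\mathbb H$ be the real Hilbert space of holomorphic $f:\mathcal O\to\mathbb C^{4n}$ that are square integrable for area and real on the real axis. For $z\in[0,1]$, let $\kappa_z:\R^{4n}\to\mathbb H$ be the adjoint of evaluation at $z$. These maps are uniformly bounded. The $\mathbb H$-valued process $\mu=\kappa_ZX$ satisfies $\langle f,\mu\rangle=f(Z)^\top X$. By \eqref{commute} and \eqref{closed},
\[
d\mu=\sum_{a=0}^\ell\mathcal T_a(t)^*\mu\,d\beta_a,\qquad(\mathcal T_a(t)f)(z)=F_a(t,z)^\top f(\rho_az).
\]
The $\mathcal T_a(t)$ are uniformly bounded, because $\rho_a\mathcal O\subset\mathcal O$ and evaluation at $0$ is bounded. Also $u_2^*=H(t)\mu$, where $H(t)$ takes inner products with the rows of $K_2(t,\cdot)$.

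Let $q$ attain $\tau_m$ and have its zeros in $[0,1]$. The functions $f\in\mathbb H$ for which $f/q$ is holomorphic form a closed subspace of codimension $4nm$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. For $f$ in the subspace, the maximum principle for $f/q$ on the $\delta$-neighborhood of $[0,1]$ gives
\[
|f(z)|\le C\delta^{-m}|q(z)|\,\|f\|_{\mathbb H},\qquad z\in[0,1].
\]
Thus $\|(I-\Pi)\kappa_z\|\le C^m\tau_m$ on $S$. Since the eigenspaces of $Z$ are orthogonal,
\[
\sup_t\E\|(I-\Pi)\mu(t)\|_{\mathbb H}^2\le C^m\tau_m^2.
\]
Define a filter on the range of $\Pi$ by
\[
d\xi=\sum_{a=0}^\ell\Pi\mathcal T_a^*\xi\,d\beta_a,\qquad\xi(0)=\Pi\mu(0),\qquad u_2=H\xi.
\]
Then $d(\xi-\Pi\mu)=\sum_a\Pi\mathcal T_a^*(\xi-\mu)d\beta_a$, and Gronwall's inequality gives $\|u_2-u_2^*\|^2\le C^m\tau_m^2$. If $r=0$, then $S\subset\{0,1\}$ and $\tau_2=0$. If $r\ge1$, then $C^m\tau_m\le1$ for large $m$ by Lemma \ref{cheb}. Together with \eqref{quadratic}, this proves the upper bound.

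\begin{theorem}\label{upper}
Under {\rm(A)}, $\Delta_{4nm}\le C^m\tau_m^2$ for all $m\ge1$. For all sufficiently small $\eps$,
\[
\mathbf m(\eps)\le4n\,\mathbf d(\eps)\le C\big(\log(1/\eps)\big)^{r/(r+1)}.
\]
\end{theorem}

\section{A matching lower bound: Control independent diffusions}

In this section $r\ge1$ and the information structure is fixed. We consider the class of \cite[Section 3]{SWX}, with scalar state and controls and constant coefficients:
\begin{equation}\label{scalar}
dx=(A_0x+B_0u_1+C_0u_2)dt+x\langle\sigma,dW\rangle.
\end{equation}
Its parameter is
\[
\theta=(A_0,B_0,C_0,\sigma,Q_1,Q_2,G_1,G_2,N_1,N_2)\in\Theta=\R^{3+d}\times[0,\infty)^4\times(0,\infty)^2.
\]
The idea is that different eigenspaces of $Z$, excited before time $\frac12$, lead to different forecasts of $u_2^*$ after that time. A filter of dimension $m$ can produce only an $m$-dimensional space of forecasts. We quantify the linear independence of the true forecasts, first in one game and then in almost all.

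Let $\Phi(t,s;z)$ be the transition matrix of $\dot y=F_0(t,z)y$. Changing the signs of $z,\hat x,\hat p,u_1,v$ simultaneously leaves \eqref{system} invariant. By uniqueness in \eqref{riccati}, the first and third entries of the row $K_2(t,z)\Phi(t,0;z)$ are therefore odd in $z$, and the other two are even. Hence
\begin{equation}\label{response}
\cK_\theta(z^2)=K_2(\cdot,z)\Phi(\cdot,0;z)\diag(z^{-1},1,z^{-1},1):\ \R^4\to L^2(\tfrac12,1)
\end{equation}
defines an operator $\cK_\theta(\zeta)$ that extends holomorphically in $(\zeta,\theta)$ to a neighborhood of $[0,1]\times\Theta$. We write $\|\cdot\|_*$ for the norm of $L^2(\frac12,1)$, and $f[\zeta_0,\dots,\zeta_l]$ for divided differences.

\subsection{A reference game}

Let $\theta_0$ be given by $A_0=G_1=0$, $\sigma=0$, and all other parameters equal to $1$. Put
\[
D=\frac{d^2}{dt^2}-1,\qquad\pi_\zeta=D^3-\zeta(2D+1),\qquad\cN_\zeta=\ker\pi_\zeta.
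\]
The six-dimensional space $\cN_\zeta$ consists of entire functions. By compactness in $\zeta$ and in the normalized initial data,
\begin{equation}\label{norms}
\max_{t\in\mathbb C,\,|t|\le2}|h(t)|\le C\|h\|_{L^2(5/8,7/8)},\qquad h\in\cN_\zeta,\ \zeta\in[0,1].
\end{equation}
In particular, differentiation is uniformly bounded on $(\cN_\zeta,\|\cdot\|_*)$.

\begin{lemma}\label{reference}
For $\zeta\in(0,1]$ and $\eta\in\R^4$, the function $h=\cK_{\theta_0}(\zeta)\eta$ lies in $\cN_\zeta$, and $\|h\|_*\asymp|\eta|$ uniformly in $\zeta$.
\end{lemma}

\begin{proof}
Let $z=\sqrt\zeta$. By \eqref{square}, $h$ is the component $u_2$ of the stationary point of $\mathcal L_{0,z}$ with initial condition $(z\hat x,\check x,z\hat p,\check p)(0)=\eta$. This stationary point is deterministic. Here $L_1=1-t$ and $L_2=2-t$, so for deterministic controls
\begin{gather*}
\hat x'=u_1+zu_2,\qquad\check x'=zu_1+u_2,\qquad\hat p'=v,\qquad\check p'=zv,\\
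\mathcal L_{0,z}=\int_0^1\big[2(2-t)(\hat xu_1+\check xu_2)+u_2^2+2(1-t)(\hat pu_1+\check pu_2+\hat xv)+2u_1v\big]dt.
\end{gather*}
Varying $v$, $u_2$ and $u_1$ in turn and integrating by parts, we get
\[
u_1=-\int_t^1\hat x\,ds,\qquad u_2=-\check x(1)-\int_t^1(\check x+\check p)ds,\qquad v=-\hat x(1)-\int_t^1(\hat x+\hat p)ds.
\]
Consequently $Du_1=zu_2$, $Du_2=z(u_1+v)$ and $Dv=u_1+zu_2$. Hence $D^2h=zu_1+2\zeta h$ and $D^3h=\zeta(2D+1)h$.

The initial condition can be recovered from $h$ through
\begin{gather*}
zu_1=D^2h-2\zeta h,\qquad zv=Dh-zu_1,\qquad z\hat x=(zu_1)',\qquad z\hat p=(zv)'-z\hat x,\\
\check x(0)=-h(1)-\int_0^1(zu_1+h)dt,\qquad\check p=h'-\check x.
\end{gather*}
With \eqref{norms} this gives $|\eta|\le C\|h\|_*$. The reverse inequality follows from the continuity of $\cK_{\theta_0}$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{test}
Let $m\ge2$ and let $\zeta_0,\dots,\zeta_m\in(0,1]$ be distinct. There is a linear map $\chi:L^2(\frac12,1)\to\R^{4(m+1)}$ of norm at most $1$ for which the square matrix
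\begin{equation}\label{T}
T_m(\theta)=\big(\chi\cK_\theta[\zeta_0],\ \chi\cK_\theta[\zeta_0,\zeta_1],\ \dots,\ \chi\cK_\theta[\zeta_0,\dots,\zeta_m]\big)
\end{equation}
satisfies $|\det T_m(\theta_0)|\ge m^{-Cm^2}$. The constant does not depend on the nodes.
\end{lemma}

\begin{proof}
On $\cN_\zeta$ we have $(2D+1)(4D^2-2D+1-8\zeta)=1$. So $2D+1$ and its inverse are uniformly bounded there. By Lemma \ref{reference}, for $0\le j\le m$ the row of functions $g_j=(2D+1)^j\cK_{\theta_0}(\zeta_j)$ satisfies
\[
C^{-m}|\eta|\le\|g_j\eta\|_*\le C^m|\eta|.
\]
Let $b(t)=(t-\frac12)(1-t)$ and define
\[
\chi_jh=\int_{1/2}^1h\ \pi_{\zeta_0}\cdots\pi_{\zeta_{j-1}}\big(b^{6m}g_j^\top\big)\,dt\in\R^4.
\]
The differential operator has order at most $6m$ and coefficients bounded by $C^m$. By \eqref{norms} and Cauchy's estimates, $\|\chi_j\|\le m^{Cm}$.

Integration by parts moves the operators $\pi_{\zeta_i}$ onto $h$ without boundary terms. Thus $\chi_j$ vanishes on $\cN_{\zeta_i}$ for $i<j$. On $\cN_{\zeta_j}$ we have $\pi_{\zeta_i}=(\zeta_j-\zeta_i)(2D+1)$, so
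\[
\chi_j\cK_{\theta_0}(\zeta_j)=\prod_{i<j}(\zeta_j-\zeta_i)\int_{1/2}^1b^{6m}g_j^\top g_j\,dt.
\]
It follows that $\chi_j\cK_{\theta_0}[\zeta_0,\dots,\zeta_l]$ vanishes for $l<j$ and equals $\int b^{6m}g_j^\top g_j\,dt$ for $l=j$. By \eqref{norms}, the latter matrix is at least $C^{-m}I$. Take for $\chi$ the map $(\chi_0,\dots,\chi_m)$ divided by its norm. Then $T_m(\theta_0)$ is block triangular, with $m+1$ diagonal blocks that are at least $m^{-Cm}I$.
\end{proof}

\subsection{Almost every game}

We first choose the nodes. Let $S_m=\{z\in S:z^m\ge\tau_{3m}\}$, which is finite. Let $q$ be monic of degree $m$ with zeros in $[0,1]$. The monic polynomial $z^mq(z^2)$ has modulus at least $\tau_{3m}$ at some point of $S$, and both factors have modulus at most $1$. Therefore $\max_{z\in S_m}|q(z^2)|\ge\tau_{3m}$. In particular, $S_m$ has more than $m$ points.

Choose $z_0,\dots,z_m\in S_m$ maximizing $\prod_{i<j}|z_i^2-z_j^2|$. Put $\zeta_i=z_i^2$ and $q_i(\zeta)=\prod_{j\ne i}(\zeta-\zeta_j)$. By maximality,
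\begin{equation}\label{fekete}
|q_i(\zeta_i)|=\max_{z\in S_m}|q_i(z^2)|\ge\tau_{3m}.
\end{equation}
Write $z_i=\rho_{w_i}$, using only letters with $0<\rho_a<1$. Then $|w_i|\le Cm^{-1}\log(1/\tau_{3m})$. Since $\log(1/\tau_{3m})\le Cm^2$ by Lemma \ref{cheb},
\begin{equation}\label{length}
1+|w_i|^2\le C\log(1/\tau_{3m}).
\end{equation}

From now on $T_m$ is the matrix \eqref{T} for these nodes. Call $\theta$ {\it regular} if
\begin{equation}\label{regular}
|\det T_m(\theta)|\ge\exp(-m^2\log^3m)
\end{equation}
for all sufficiently large $m$ of the form $2^\nu$.

\begin{lemma}\label{generic}
The point $\theta_0$ is regular, and so is Lebesgue almost every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{test}. For the second we use a fact from potential theory. If $I$ is a compact real interval in a bounded convex domain $V\subset\mathbb C$, then every nonnegative superharmonic function $\phi$ on $V$ satisfies
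\begin{equation}\label{potential}
\int_I\phi(s)ds\le C\phi(s_0),\qquad s_0\in I.
\end{equation}
Indeed, by the Riesz decomposition \cite[Chapter 4]{Ran}, it suffices to check nonnegative harmonic functions and the Green functions $G_V(\cdot,y)$, uniformly in $y$. Harnack's inequality covers the former, and the latter when $y$ is outside a small neighborhood of $I$. For $y$ in that neighborhood, the left side is bounded above and $G_V(s_0,y)$ is bounded away from zero.

Let $\mathbf B\subset\Theta$ be a compact box containing $\theta_0$. Take a sufficiently small complex neighborhood of $\mathbf B$ that is a product of convex domains. There Cauchy's estimates give
\[
\|\cK_\theta[\zeta_0,\dots,\zeta_l]\|\le\max_{\zeta\in[0,1]}\|\partial_\zeta^l\cK_\theta(\zeta)\|/l!\le C^{l+1},
\]
and so
\begin{equation}\label{Tnorm}
\|T_m(\theta)\|\le C^m.
\end{equation}
For a suitable $C$, the function $\phi_m=Cm^2-\log|\det T_m|$ is thus nonnegative. In each variable it is superharmonic or identically $+\infty$. Applying \eqref{potential} to one variable at a time, we find
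\[
\int_{\mathbf B}\phi_m\,d\theta\le C\phi_m(\theta_0)\le Cm^2\log m.
\]
Hence \eqref{regular} fails on a subset of $\mathbf B$ of measure at most $C/\log^2m$. These bounds are summable over $m=2^\nu$. Apply the Borel--Cantelli lemma and exhaust $\Theta$ by boxes.
\end{proof}

\begin{lemma}\label{rank}
Let $\theta$ be regular and let $u^*\in\mathcal U_2$. Suppose that for each word $w$ with $\rho_w>0$ there are a $\cG_{1/2}$-measurable $\psi_w$ and a vector $\eta_w\in\R^4$ such that
\begin{equation}\label{excite}
\E\psi_w^2\le1,\qquad|\eta_w|\ge e^{-C(1+|w|^2)},\qquad\E[\psi_wu^*(\cdot)]=\cK_\theta(\rho_w^2)\eta_w\ \text{ on }[\tfrac12,1],
\end{equation}
with $C$ independent of $w$. Then for all $m\ge1$, every output $u$ of a linear filter of dimension $m$ satisfies $\|u-u^*\|\ge\tau_{Cm}$.
\end{lemma}

\begin{proof}
A filter can be padded with zero coordinates. By \eqref{submult} it is therefore enough to prove $\|u-u^*\|\ge\tau_{3m}^C$ when $m$ is a large power of $2$ and the filter has dimension $m/2$.

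By \eqref{regular} and \eqref{Tnorm}, the $(m/2)$-th smallest singular value of $T_m(\theta)$ is at least $e^{-Cm\log^3m}$. So there is a subspace $V\subset\R^{4(m+1)}$, of codimension less than $m/2$, such that
\begin{equation}\label{singular}
|T_m(\theta)\gamma|\ge e^{-Cm\log^3m}|\gamma|,\qquad\gamma\in V.
\end{equation}
Put $\omega_l(\zeta)=\prod_{j<l}(\zeta-\zeta_j)$. For $\alpha\in\R^{m+1}$ define
\[
\psi=\sum_{j=0}^m\alpha_j\psi_{w_j},\qquad\gamma_l=\sum_{j=0}^m\alpha_j\omega_l(\zeta_j)\eta_{w_j},\qquad\gamma=(\gamma_0,\dots,\gamma_m).
\]
Let $\xi$ be the state of the filter. The conditions $\E[\psi\xi(\frac12)]=0$ and $\gamma\in V$ amount to fewer than $m$ linear equations for $\alpha$. Choose a solution with $\max_j|\alpha_j|=|\alpha_i|=1$.

On $[\frac12,1]$ the function $\E[\psi\xi(t)]$ solves $\dot y=\Gamma_0y$, so $\E[\psi u(t)]=0$ there. Newton's interpolation formula and \eqref{excite} give $\chi\E[\psi u^*(\cdot)]=T_m(\theta)\gamma$. Therefore
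\begin{equation}\label{one}
|T_m(\theta)\gamma|\le\big\|\E[\psi(u^*-u)(\cdot)]\big\|_*\le(m+1)\|u^*-u\|.
\end{equation}
Newton's formula for $q_i$ gives
\[
\sum_{l=0}^mq_i[\zeta_0,\dots,\zeta_l]\gamma_l=\sum_{j=0}^m\alpha_jq_i(\zeta_j)\eta_{w_j}=\alpha_iq_i(\zeta_i)\eta_{w_i}.
\]
The zeros of $q_i$ lie in $[0,1]$, so $|q_i[\zeta_0,\dots,\zeta_l]|\le\binom ml$. By \eqref{fekete}, \eqref{length} and \eqref{excite}, we get $|\gamma|\ge2^{-m}\tau_{3m}^C$. Combining this with \eqref{singular} and \eqref{one} yields
\[
\|u^*-u\|\ge e^{-Cm\log^3m}\tau_{3m}^C.
\]
Finally, $m\log^3m\le C\log(1/\tau_{3m})$ by Lemma \ref{cheb}.
\end{proof}

It remains to verify \eqref{excite} for the game \eqref{scalar}. Suppose that $x_0\ne0$ and that $\langle\sigma,e^2_a\rangle\ne0$ for all $a$. The second condition excludes only a null set of parameters. For $a\ge1$,
\[
F_a=\diag\big(\langle\sigma,e^1_a\rangle,\langle\sigma,e^2_a\rangle,\langle\sigma,e^1_a\rangle,\langle\sigma,e^2_a\rangle\big).
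\]
Define $I_\emptyset=1$ and $I_{wa}(t)=\int_0^tI_w\,d\beta_a$. Then $ZI_w=\rho_wI_w$ and $\E I_w(t)^2=t^{|w|}/|w|!$. By \eqref{closed} and It\^o's formula, the vectors $X_w(t)=\E[I_w(t)X(t)]$ satisfy
\begin{equation}\label{triangular}
X_\emptyset(t)=\Phi(t,0;1)X_0,\qquad\dot X_{wa}=F_0(t,\rho_{wa})X_{wa}+F_aX_w,\qquad X_{wa}(0)=0.
\end{equation}

Fix $w=a_1\cdots a_k$ with $z=\rho_w>0$. Take $\psi_w=I_w(\delta)$, where $\delta\in(0,\frac12]$ will be chosen below. For $t\ge\delta$ we have $\E[\psi_wX(t)]=\Phi(t,\delta;z)X_w(\delta)$. So the identity in \eqref{excite} holds for $u_2^*$ with
\begin{equation}\label{eta}
\eta_w=\diag(z,1,z,1)\,\Phi(0,\delta;z)\,\E[\psi_wX(\delta)].
\end{equation}
For $k=0$ this is $X_0\ne0$. For $k\ge1$, solve \eqref{triangular} by variation of constants. Then $\Phi(0,\delta;z)X_w(\delta)$ is the integral over $0<s_1<\dots<s_k<\delta$ of
\[
\Phi(0,s_k;z)F_{a_k}\Phi(s_k,s_{k-1};\rho_{a_1\cdots a_{k-1}})\cdots F_{a_1}\Phi(s_1,0;1)X_0.
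\]
Each transition matrix is $I+O(\delta)$, so the integrand differs from $F_{a_k}\cdots F_{a_1}X_0$ by at most $C^k\delta$. The second entry of the latter vector is $x_0\prod_j\langle\sigma,e^2_{a_j}\rangle$, of modulus at least $c^k$. We may assume $c\le1\le C$, and we choose $\delta=\frac12(c/C)^k$. Then
\[
|\eta_w|\ge\frac{c^k\delta^k}{2\,k!}\ge e^{-Ck^2}.
\]
Thus \eqref{excite} holds. Lemmas \ref{generic} and \ref{rank}, with \eqref{quadratic} and \eqref{submult}, give $\Delta_m\ge\tau_{Cm}$. In particular $\mathbf d(\eps)\le C\mathbf m(\eps)$. In view of Theorem \ref{upper} and Lemma \ref{cheb}, we have proved the following.

\begin{theorem}\label{lower}
Fix an information structure with $r\ge1$. For Lebesgue almost every $\theta\in\Theta$ and every $x_0\ne0$, the scalar game \eqref{scalar}, \eqref{cost} satisfies $\Delta_m\ge\tau_{Cm}>0$ for all $m\ge1$. As $\eps\to0$,
\[
\mathbf m(\eps)\asymp\mathbf d(\eps)\ge c\sqrt{\log(1/\eps)}.
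\]
If {\rm(D)} holds, then
\[
\log(1/\Delta_m)\asymp m^{1+1/r}\quad(m\to\infty),\qquad\mathbf m(\eps)\asymp\big(\log(1/\eps)\big)^{r/(r+1)}\quad(\eps\to0).
\]
\end{theorem}

For instance, keep the follower's observation $(W_1,W_3)$ from \cite{SWX}, and let the leader observe $(\rho W_1+\sqrt{1-\rho^2}\,W_2,W_3)$. At $\rho=0$ the function $\mathbf m(\eps)$ is bounded. For each $\rho\in(0,1)$, however small, it has order $\sqrt{\log(1/\eps)}$ in almost every game \eqref{scalar} with $x_0\ne0$.

\section{The principal-agent example}

Theorem \ref{lower} does not identify a particular game. Example 1.1, which satisfies (A) with the two-dimensional state $(x,Y)$, provides one for all correlations at once.

Apply It\^o's formula to $(1-t)x^2$ and $(2-t)x^2$. Up to constants independent of the controls, the costs \eqref{ex-cost} take the form \eqref{redcost} with the coefficients of the reference game $\theta_0$. The process $X=(\hat x,\check x,\hat p,\check p)$ now satisfies
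\[
dX=\cB_0(Z)U\,dt+d(ZY,Y,0,0)^\top,\qquad X(0)=(1,1,0,0)^\top.
\]
Let $P,K,F_0,\Phi$ be those of $\theta_0$. The martingale term does not depend on $U$, so it only adds a constant to \eqref{square}. Hence the equilibrium is again $U=K(t,Z)X$.

Take $\psi_w=I_w(\delta)$ and $z=\rho_w>0$. The identity in \eqref{excite} holds with $\theta=\theta_0$ and with $\eta_w$ given by \eqref{eta}. For the empty word, $\eta_w=X(0)$. For $k=|w|\ge1$, the expansion $Y=\sum_{w'}I_{w'}$ gives $\E[\psi_wY(t)]=\min(t,\delta)^k/k!$. Therefore
\[
\Phi(0,\delta;z)\,\E[\psi_wX(\delta)]=\int_0^\delta\Phi(0,s;z)(z,1,0,0)^\top\frac{s^{k-1}}{(k-1)!}\,ds.
\]
For a small $\delta$ independent of $w$, the second entry is at least $\delta^k/(2\,k!)$. So \eqref{excite} holds. When $r\ge1$, Lemma \ref{rank} applies because $\theta_0$ is regular, and the conclusions of Theorem \ref{lower} follow as before.

The example also shows that (D) cannot be omitted. Let $\ell\ge2$ and $d\ge2\ell$, so that every $\rho\in(0,1)^\ell$ can occur. On this open cube, $\rho\mapsto\rho_w$ is continuous uniformly in $w$. Monic polynomials of degree $m$ with zeros in $[0,1]$ are $m$-Lipschitz on $[0,1]$. Hence $\tau_m$ is continuous in $\rho$, and so is
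\[
\lambda_m(\rho)=\frac{\log m}{\log\log(1/\tau_m)},\qquad m\ge2.
\]
By Lemma \ref{cheb}, $\lambda_m\to\frac12$ on the dense set where all $\log_2\rho_a$ are rational, and $\lambda_m\to\ell/(\ell+1)$ almost everywhere. For each $k$, the set where some $\lambda_m$ with $m\ge k$ lies within $1/k$ of a given one of these two values is therefore open and dense. By Baire's theorem, both values are limit points of $\lambda_m(\rho)$ on a residual set. Now $\mathbf d(\tau_m)=m$ by \eqref{submult}, and Lemma \ref{cheb} excludes limit points outside $[\frac12,\frac\ell{\ell+1}]$. We arrive at the last result.

\begin{theorem}\label{example}
For every choice of correlations with $r\ge1$, Example 1.1 satisfies $\Delta_m\ge\tau_{Cm}$ and $\mathbf m(\eps)\asymp\mathbf d(\eps)$ as $\eps\to0$. Under {\rm(D)}, $\mathbf m(\eps)\asymp(\log(1/\eps))^{r/(r+1)}$. For $\ell\ge2$ and a residual set of $\rho\in(0,1)^\ell$,
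\[
\liminf_{\eps\to0}\frac{\log\mathbf m(\eps)}{\log\log(1/\eps)}=\frac12,\qquad
\limsup_{\eps\to0}\frac{\log\mathbf m(\eps)}{\log\log(1/\eps)}=\frac{\ell}{\ell+1}.
\]
\end{theorem}

The pairs $(\frac12,\frac14)$ and $(\frac12,\frac13)$ are algebraic and have ranks $1$ and $2$. This gives the two orders stated in Section 1.1.

\section{Concluding remarks}

The finite feedback of \cite{SWX} reflects the identity $Z(Z-I)=0$. With an intermediate correlation no nonzero polynomial annihilates $Z$. Its role passes to the monic polynomials that are smallest on the spectrum of $Z$. Their degree bounds the filter dimension in every game satisfying (A), and gives its exact order in the games of Theorems \ref{lower} and \ref{example}.

The results have three limitations. The lower bounds concern the linear filters \eqref{filter}, and we make no claim about nonlinear ones. The exceptional null set in Theorem \ref{lower} may depend on the information structure and is not described, although some exceptions are unavoidable, such as $C_0=0$. Finally, the reduction to a single self-adjoint operator uses the fact that there are two players. The order of the filter dimension for three or more observation subspaces is left open.

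\end{document}
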